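# A tensor trust-region model for singular nonlinear systems: global convergence and evaluation complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Known convergence theorems for quasi-Newton and tensor trust-region methods typically need first-order regularity to reach a root of a nonlinear system. This paper studies systems with a Lipschitz $p$th derivative for which, on the initial level set, a step of length $t$ can lower the residual by $\mu t^q$ or to zero, where $1\le q<p+1$. The Jacobian may be singular both at roots and elsewhere. With $h$ denoting a scaled initial residual, the results are as follows:

(i) A parameter-free, derivative-free tensor method with exactly solved subproblems converges to a root. Up to an additive logarithm of the problem constants, it needs $O(h+\log\log(1/\epsilon))$ iterations of $O(n^p)$ evaluations.

(ii) For analytic systems with a bounded level set, the assumption holds for some $p,q$ if and only if every local minimizer of the residual in that set is a root.

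(iii) For $p=q=2$, with known constants and a bounded second derivative, Cholesky factorizations can replace the exact subproblem solutions.

(iv) For $2\le p\le q<p+1$ and $h_0\le h\le cn/\log n$, every deterministic method that uses derivatives up to order $\ell<p$ needs $\Omega(n^{p-\ell}h)$ calls, which matches the leading term of our bound. At $q=p+1$, exponentially many calls can be necessary.

**MSC:** 65H10; 65K05; 90C26; 90C60

**Keywords:** Tensor model; Trust region; Nonlinear equations; Singular Jacobian; Global convergence; Complexity

## 1 Introduction

We consider the system

$$S(x)=0,\qquad x\in\mathbb R^n,\tag{1.1}$$

where $S:\mathbb R^n\to\mathbb R^n$ is smooth. Such systems arise in parameter estimation, equilibrium problems and discretized differential equations. Standard methods include Gauss–Newton methods [1], Broyden-like methods [2], Levenberg–Marquardt methods [3], quasi-Newton trust-region methods [4] and tensor methods [5, 6]. Most of them are globalized through the norm function $\beta(x)=\frac12\|S(x)\|^2$.

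Yuan, Wei and Lu [4] minimize $\frac12\|S(x_k)+B_kd\|^2$ in a trust region, where $B_k$ is a BFGS matrix. Wang and Liu [7] use a limited-memory matrix and add a tensor term built from the previous step $s_{k-1}$:

$$\text{Min}\quad \tfrac12\big\|S(x_k)+B_kd+\tfrac32(s_{k-1}^Td)^2s_{k-1}\big\|^2,\qquad \|d\|\le\triangle_k.\tag{1.2}$$

Their main result [7, Theorem 3.5] is that $\|S(x_k)\|\to0$. It assumes that $S\in C^2$, that the level set and the matrices $B_k$ are bounded, and that the trial steps satisfy

$$\|[\nabla S(x_k)-B_k]S(x_k)\|=O(\|d_k\|).\tag{1.3}$$

The proof also uses a uniform bound on $B_k^{-1}$, when it passes from $B_kS(x_k)\to0$ to $S(x_k)\to0$. No rate is obtained, and the update does not enforce (1.3). For short steps these hypotheses act as a first-order regularity condition $\|\nabla\beta\|\ge c\|S\|$ along the iterates.

Under first-order regularity much more is known. Nesterov [1] uses the model

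$$\text{Min}\quad\|S(x_k)+S'(x_k)d\|+\sigma\|d\|^2\tag{1.4}$$

and obtains a constant decrease per iteration, followed by quadratic convergence. Yudin and Gasnikov [8] prove the bound $O(h+\log\log(1/\epsilon))$ under $\|\nabla\beta\|\ge c\|S\|$, and show that its first term is optimal for Gauss–Newton-type methods. Their assumption excludes all stationary points of $\beta$ other than roots.

For singular systems, Feng, Frank and Schnabel [6] prove local multistep superlinear convergence when the rank deficiency is one. Ahookhosh, Fleming and Vuong [3] study globalized Levenberg–Marquardt methods for Hölder subregular maps. Regularized higher-order models with exact derivatives are analyzed in [9–11]. The closest of these is the work of Nabou and Necoara [11], whose general rates concern stationarity and are linear or sublinear under a Kurdyka–Łojasiewicz inequality. For $p=2$ they solve the subproblem under a dual attainment assumption.

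Can a tensor model reach a root when first-order regularity fails, and at what cost? We give a global theorem that needs no analogue of (1.3), no matrix bounds and no nonsingularity. It extends the two-phase estimate of [1, 8] from $p=q=1$ to all $1\le q<p+1$. In the range stated in the abstract, we also show that its leading term is optimal in both the dimension and the initial residual.

Section 2 presents the model and the algorithm. Section 3 proves the convergence results, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Motivation and the tensor trust-region model

Consider $S(z)=z^2+1$ on $\mathbb C=\mathbb R^2$, with a real starting point and $B_0=I$. If the previous steps are real, then $B_k$ is diagonal and positive definite. Removing the imaginary part of $d$ then lowers the value of (1.2). Hence all iterates of [7] are real, and $\|S(x_k)\|\ge1$ for all $k$.

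Yet the system is easy. The two solutions $\zeta$ of $S(z+\zeta)=w$ have a product of modulus $|w-S(z)|$. So from any point, a step of length at most $t$ lowers the residual by $t^2$ or to zero. A model can exploit this if it is accurate in every direction.

Fix integers $p\ge1$ and $0\le\ell<p$. A *call* returns $S$ and its derivatives up to order $\ell$ at one point, so $\ell=0$ is the derivative-free case. Norms are Euclidean or induced, and $a_+=\max\{a,0\}$. Put

$$\rho_k=\|S(x_k)\|,\qquad \xi_k=2^{-k}\min\{1,\rho_k\},\qquad \eta_k=\frac{\xi_k}{\Lambda},\qquad \Lambda=(p+1)!\,2^pp^{p+1}\binom{n+p}{p}.$$

Let $I_k$ be the polynomial of degree at most $p-\ell$ that interpolates $d\mapsto D^\ell S(x_k+d)$ at the nodes $\eta_k\alpha$, where $\alpha\in\mathbb N_0^n$ and $|\alpha|\le p-\ell$. For $\ell=0$ the tensor model is $T_k=I_k$. For $\ell\ge1$ it is

$$T_k(d)=\sum_{i<\ell}\frac{D^iS(x_k)[d]^i}{i!}+\int_0^1\frac{(1-s)^{\ell-1}}{(\ell-1)!}\,I_k(sd)[d]^\ell\,ds.\tag{2.1}$$

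In both cases $T_k(0)=S(x_k)$. The subproblem is

$$\begin{aligned}&\text{Min}\quad N_k(d)=\|T_k(d)\|+\sigma\|d\|^{p+1},\\&d\in\mathcal D_k,\qquad\|d\|\le\min\{1,(\rho_k/\sigma)^{1/(p+1)}\}.\end{aligned}\tag{2.2}$$

We take $\mathcal D_k=\mathbb R^n$, except in Theorem 3.8, where $\mathcal D_k$ is a finite set containing $0$. The regularized norm model and the rule for $\sigma$ below follow [1, 11]. Interpolation models are standard in derivative-free optimization [12].

**Algorithm 1**

**Initial:** Choose $x_0$ and $\epsilon\ge0$. Set $\sigma=1$ and $k=0$.

**Step 1:** If $\rho_k\le\epsilon$, stop. Otherwise build $T_k$.

**Step 2:** Compute a global solution $d$ of (2.2).

**Step 3:** If $\|S(x_k+d)\|>N_k(d)+\sigma\xi_k^{p+1}$, double $\sigma$ and return to Step 2.

**Step 4:** Put $\sigma_k=\sigma$. Set $x_{k+1}=x_k+d$ if this lowers the residual, and $x_{k+1}=x_k$ otherwise.

**Step 5:** Halve $\sigma$, increase $k$ by one, and go to Step 1.

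**Remark** The inner cycle (Steps 2 and 3) reuses $T_k$ and costs one call per trial. The algorithm uses no constant of the problem.

## 3 Convergence results

Let $\Omega=\{x:\|S(x)\|\le\|S(x_0)\|\}$. All iterates lie in $\Omega$, which need not be bounded.

**Assumption i**

(A) $S\in C^p$, and for some $L>0$ the derivative $D^pS$ is Lipschitz with constant $(p+1)!\,L$ on every closed unit ball centered in $\Omega$.

(B) There are $q\ge1$, $\mu>0$ and $t_0\in(0,1]$ such that

$$\min_{\|d\|\le t}\|S(x+d)\|\le\big(\|S(x)\|-\mu t^q\big)_+\qquad(x\in\Omega,\ 0<t\le t_0).\tag{3.1}$$

Condition (B) is a one-sided form of openness of order $q$ [13]. It is also related to the high-order optimality measures of [9]. For $q<p+1$ we define

$$\bar t=\min\Big\{t_0,\Big(\frac{\mu}{32L}\Big)^{1/(p+1-q)}\Big\},\qquad\delta=\mu\bar t^{\,q},\qquad h=\frac{\|S(x_0)\|}{\delta},\qquad\nu=\frac{p+1}{q}.$$

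In particular $L\bar t^{\,p+1}\le\delta/32$. We first show how wide the class is.

**Lemma 3.1**

(a) *If $S\in C^1$, $q\ge1$ and $\|\nabla\beta\|\ge c\|S\|^{2-1/q}$ on $\Omega$, then* (B) *holds with $\mu=(c/q)^q$.*

(b) *Let $S\in C^2$ and let $\Omega$ be bounded. Suppose that $\nabla^2\beta$ has a negative eigenvalue at every stationary point of $\beta$ in $\Omega$ that is not a root. Suppose also that $D^2S(x^*)[v,v]\notin\operatorname{range}S'(x^*)$ for every root $x^*$ and every nonzero $v\in\ker S'(x^*)$. Then* (B) *holds with $q=2$.*

(c) *Let $S$ be real analytic and let $\Omega$ be bounded. Then* (B) *holds for some $q$ if and only if every local minimizer of $\|S\|$ in $\Omega$ is a root.*

*Proof* (a) We use an Ekeland-type argument. The function $\psi=\|S\|^{1/q}$ has $\|\nabla\psi\|\ge c/q$ at the points of $\Omega$ that are not roots. For $0<a<c/q$, let $y$ minimize $\psi(y)+a\|y-x\|$ over $\|y-x\|\le t$. Then $\psi(y)\le\psi(x)$. Either $y$ is a root or $\|y-x\|=t$, since otherwise a short gradient step would lower the objective. In the second case

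$$\|S(y)\|\le(\psi(x)-at)^q\le\|S(x)\|-(at)^q.$$

Now let $a\to c/q$. Note that only points with residual at most $\|S(x)\|$ were used.

(b) At a root $x^*$, put $A=S'(x^*)$ and $Q(v)=\frac12D^2S(x^*)[v,v]$. Write $x=x^*+u+v$ with $v\in\ker A$ and $u\perp\ker A$. Compactness and the scaling $(u,v)\mapsto(\lambda^2u,\lambda v)$ give $\|Au+Q(v)\|\ge c(\|u\|+\|v\|^2)$.

By Taylor's formula, both $S(x)$ and $S'(x)(u+v/2)$ equal $Au+Q(v)+o(\|u\|+\|v\|^2)$. Near $x^*$ we therefore have

$$\nabla\beta(x)^T(u+v/2)\ge\tfrac12\|S(x)\|^2,\qquad\|u+v/2\|\le C\|S(x)\|^{1/2}.$$

So $\|\nabla\beta\|\ge c'\|S\|^{3/2}$ near $x^*$. By compactness this holds on a set $\{\|S\|\le\epsilon_0\}$ with $\epsilon_0>0$, and (a) applies there.

Each point of $\Omega\cap\{\|S\|\ge\epsilon_0\}$ has a neighborhood on which the first or the second derivative of $\|S\|$ along a fixed unit vector $v$ is at most $-c''<0$. For small $t$, one of the steps $\pm tv$ lowers $\|S\|$ by at least $c''t^2/2$. A finite cover makes the constants uniform.

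(c) Necessity is clear. For sufficiency, the root set $Z$ is nonempty, because $\|S\|$ attains its minimum. Define

$$X=\{(x,t):x\in\Omega,\ 0\le t\le\min\{1,\operatorname{dist}(x,Z)\}\},\qquad\psi(x,t)=\|S(x)\|-\min_{\|d\|\le t}\|S(x+d)\|.$$

The set $X$ is compact and $\psi$ is continuous. Both are subanalytic, since they are defined by first-order formulas from restricted analytic functions [14]. By hypothesis, $\psi$ vanishes on $X$ only where $t=0$.

The Łojasiewicz inequality [15, Theorem 6.4] states that subanalytic functions $f,g$ on a common domain, with compact graphs and $f^{-1}(0)\subset g^{-1}(0)$, satisfy $|f|\ge\mu|g|^q$ for some $\mu,q>0$. Hence $\psi\ge\mu t^q$ on $X$, and we may take $q\ge1$. For $t\ge\operatorname{dist}(x,Z)$, the left side of (3.1) is zero. □

First-order regularity on $\Omega$ is the case $q=1$ of (a). Part (b) allows saddle points and any rank deficiency.

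**Lemma 3.2** *Let* (A) *hold, and let $\bar T_k$ be the Taylor polynomial of degree $p$ of $S(x_k+\cdot)$. For $\|d\|\le1$,*

$$\|T_k(d)-\bar T_k(d)\|\le L\max\{\xi_k,\|d\|\}^{p+1},\tag{3.2}$$

$$\|S(x_k+d)-T_k(d)\|\le2L\|d\|^{p+1}+L\xi_k^{p+1}.\tag{3.3}$$

*Proof* Put $p'=p-\ell$ and $\eta=\eta_k$. Let $e$ be the remainder of the Taylor expansion of degree $p'$ of $D^\ell S(x_k+\cdot)$. At the nodes, $\|e\|\le(p+1)!\,L(p\eta)^{p'+1}$. The difference between $I_k$ and that expansion is the interpolant of $e$, namely

$$\sum_{|\alpha|\le p'}\prod_{i=1}^n\binom{d_i/\eta}{\alpha_i}\,\Delta^\alpha e(0),$$

where $\Delta^\alpha$ is the forward difference with spacing $\eta$. Each difference combines nodal values with weights whose moduli sum to at most $2^p$. Each product has modulus at most $\max\{1,\|d\|/\eta\}^{p'}$, because $|y-j|/(j+1)\le\max\{1,|y|\}$ for $j\ge0$. The sum therefore has norm at most

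$$\Lambda L\eta\max\{\eta,\|d\|\}^{p'}\le L\max\{\xi_k,\|d\|\}^{p'+1}.$$

This is (3.2) for $\ell=0$. For $\ell\ge1$, insert the bound into (2.1), which yields $\bar T_k$ when $I_k$ is replaced by the Taylor expansion. Adding $\|S(x_k+d)-\bar T_k(d)\|\le L\|d\|^{p+1}$ gives (3.3). □

**Lemma 3.3** *Let* (A) *hold. The inner cycle is finite, and $2^{-k}\le\sigma_k\le\max\{2^{-k},4L\}$. The first $K$ iterations make at most $2K+\log_2\max\{1,4L\}$ trials.*

*Proof* By (3.3), the test in Step 3 is passed whenever $\sigma\ge2L$. With $\sigma_{-1}=2$, this gives $\sigma_{k-1}/2\le\sigma_k\le\max\{\sigma_{k-1}/2,4L\}$, and the bounds follow by induction. Iteration $k$ makes $2+\log_2(\sigma_k/\sigma_{k-1})$ trials, and the sum telescopes. □

**Lemma 3.4** *Let* (A) *hold and let $2^{-k}\le4L$. If $d\in\mathcal D_k$ and $\max\{\|d\|,\xi_k\}\le\tau\le1$, then*

$$\rho_{k+1}\le\|T_k(d)\|+8L\tau^{p+1}.\tag{3.4}$$

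*Proof* Points of the unit ball outside the trust region have $N_k>\rho_k=N_k(0)$. So the accepted step minimizes $N_k$ over all points of $\mathcal D_k$ in the unit ball. Steps 3 and 4 give $\rho_{k+1}\le N_k(d)+\sigma_k\xi_k^{p+1}$, and $\sigma_k\le4L$. □

**Theorem 3.5** *Let Assumption* i *hold with $q<p+1$, let $\mathcal D_k=\mathbb R^n$, and put $k_0=\lceil\log_2\max\{1/\bar t,\mu^{1/q},1/(4L)\}\rceil$. Every iteration $k\ge k_0$ of Algorithm 1 satisfies*

$$\rho_{k+1}\le\begin{cases}\rho_k-\delta/2,&\rho_k\ge\delta,\\[2pt]\frac\delta2(\rho_k/\delta)^\nu,&\rho_k<\delta.\end{cases}\tag{3.5}$$

*If $\epsilon=0$, the algorithm stops at a root or the whole sequence $\{x_k\}$ converges to a root. If $0<\epsilon\le\delta/2$, it stops after at most*

$$K=k_0+\lceil2h\rceil+1+\lceil\log_\nu\log_2(\delta/\epsilon)\rceil$$

*iterations and at most $1+K\big(\binom{n+p-\ell}{p-\ell}+2\big)+\log_2\max\{1,4L\}$ calls.*

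*Proof* Let $\tau=\min\{\bar t,(\rho_k/\mu)^{1/q}\}$. Since $k\ge k_0$ and $\min\{1,\rho_k\}\le\rho_k^{1/q}$, we have $\xi_k\le\tau$. By (B), some $d$ with $\|d\|\le\tau$ has $\|S(x_k+d)\|\le\rho_k-\mu\tau^q$. Then (3.3) and (3.4) give

$$\rho_{k+1}\le\rho_k-\mu\tau^q+11L\tau^{p+1}\le\rho_k-\mu\tau^q+\frac\delta2\Big(\frac\tau{\bar t}\Big)^{p+1}.$$

If $\rho_k\ge\delta$, then $\tau=\bar t$. Otherwise $\mu\tau^q=\rho_k$ and $\tau/\bar t=(\rho_k/\delta)^{1/q}$. This proves (3.5).

Thus $\rho_k\le\delta/2$ at $k'=k_0+\lceil2h\rceil+1$, and $\rho_{k'+i}\le\delta2^{-\nu^i}$ for $i\ge0$. This gives the bound $K$, and Lemma 3.3 gives the number of calls. Finally, $\|x_{k+1}-x_k\|\le(2^k\rho_k)^{1/(p+1)}$ by (2.2) and Lemma 3.3. These bounds are summable, so $\{x_k\}$ converges, and its limit is a root. □

The local exponent $\nu$ comes from the usual comparison of model error with growth; analogous estimates for minimization appear in [16, 17]. Here it is reached from $x_0$ after an explicit number of iterations, whatever saddle points and singularities lie in $\Omega$.

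**Corollary 3.6** *There is a single derivative-free method, with exactly solved subproblems, that has the following property. Let $S$ be real analytic, let $\Omega$ be bounded, and let every local minimizer of $\|S\|$ in $\Omega$ be a root. Then the method reaches $\|S\|\le\epsilon$ in $O(\log\log(1/\epsilon))$ evaluations as $\epsilon\to0$, with a constant depending on $S$ and $x_0$.*

*Proof* Run Algorithm 1 for all $p=1,2,\dots$ in an interleaved way, giving run $p$ the evaluations whose numbers are odd multiples of $2^{p-1}$. Condition (A) holds for every $p$. By Lemma 3.1(c), Theorem 3.5 applies to one of the runs. □

In general (2.2) is a hard nonconvex problem. We now avoid its exact solution when $p=q=2$ and $\ell=0$. Suppose that $L$, $\mu$, $t_0$ and a finite constant $M\ge\max\{\mu,L+\frac12\sup_\Omega\|D^2S\|\}$ are known. Put

$$\kappa=\frac M\mu,\qquad\gamma=\frac1{400\kappa},\qquad\omega=\frac1{4000\kappa^3}.$$

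At a point $y$ with $r=T_k(y)\ne0$, write $T_k(y+s)=r+As+Q(s)$ with $Q$ homogeneous quadratic. Applying (3.2) at $\pm s/\|s\|$ gives $\|Q(s)\|\le M\|s\|^2$. Define

$$t=\min\{\bar t/16,(\omega\|r\|/\mu)^{1/2}\},\qquad U(s)=2r^T(As+Q(s))+(1+\gamma)\|As\|^2,$$

and $\hat U(s)=U(s)+\frac3{16}\mu\|r\|\,\|s\|^2$. The *inner step* $s$ at $y$ is chosen as follows.

- If $\nabla^2\hat U$ is positive definite, $s$ is the minimizer of $\hat U$, shortened to length $t$ if it is longer.
- Otherwise, $s$ is a direction of nonpositive curvature of $\hat U$ with $\|s\|=t$ and $r^TAs\le0$.

One attempted Cholesky factorization provides $s$ in either case. The use of negative curvature is familiar from second-order minimization [18].

**Lemma 3.7** *Let Assumption* i *hold with $p=q=2$. Suppose that $x_k+y\in\Omega$ and that $\|S(x_k+d)-T_k(d)\|\le\mu t^2/4$ whenever $\|d-y\|\le t$. Then the inner step satisfies $\|T_k(y+s)\|\le\|r\|-\mu t^2/32$.*

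*Proof* Put $\Gamma=\mu t^2\|r\|$ and $\Phi(v)=\|T_k(y+v)\|^2-\|r\|^2$. For $\|v\|\le t$ we have

$$|2r^TQ(v)|\le2\kappa\Gamma,\qquad(1+1/\gamma)\|Q(v)\|^2\le401\kappa^3\omega\Gamma\le\Gamma/8.$$

Since $\Phi(v)-U(v)=2(Av)^TQ(v)+\|Q(v)\|^2-\gamma\|Av\|^2$, Young's inequality gives

$$U(v)-2\gamma\|Av\|^2-\Gamma/8\le\Phi(v)\le U(v)+\Gamma/8.\tag{3.6}$$

By (B) and the bound on the model error, some $v$ with $\|v\|\le t$ has $\|T_k(y+v)\|\le\|r\|-\mu t^2/2$. Hence $\Phi(v)\le-3\Gamma/4$. Let $a=\|Av\|^2$.

If $a\le50\kappa\Gamma$, then (3.6) gives $U(v)\le-3\Gamma/8$. If $a>50\kappa\Gamma$, we use $\|Av+Q(v)\|^2\ge a/2-\Gamma/8$ to get

$$2r^TAv=\Phi(v)-2r^TQ(v)-\|Av+Q(v)\|^2\le2\kappa\Gamma-a/2.$$

Therefore

$$U(v/8)\le\frac{2\kappa\Gamma-a/2}{8}+\frac{2\kappa\Gamma+2a}{64}=\frac{9\kappa\Gamma-a}{32}\le-\Gamma.$$

In both cases the minimum of $U$ over $\|v\|\le t$ is at most $-3\Gamma/8$.

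If $s$ is the unshortened minimizer of $\hat U$, then $U(s)\le\hat U(s)\le-3\Gamma/8+3\Gamma/16$. In the other cases $\|s\|=t$ and $\hat U(s)\le0$. So $U(s)\le-3\Gamma/16$ always. By (3.6), $\Phi(s)\le-\Gamma/16$, which implies the claim. □

Starting from $y_0=0$, take $j_k=\lceil32\omega^{-1}\ln(2+\delta/\rho_k)\rceil$ successive inner steps, stopping early at a zero of $T_k$. Let $\mathcal D_k=\{y_0,y_1,\dots\}$ be the set of points visited.

**Theorem 3.8** *Let Assumption* i *hold with $p=q=2$ and $\ell=0$, and let $M$ and $\mathcal D_k$ be as above. Put*

$$k_1=\lceil\log_2\max\{16/\bar t,(\mu/\omega)^{1/2},1/(4L)\}\rceil,\qquad\delta'=2^{-40}\omega^5\delta.$$

*Every iteration $k\ge k_1$ satisfies*

$$\rho_{k+1}\le\rho_k-\tfrac1{64}\min\{\delta/256,\omega\rho_k\},\tag{3.7}$$

$$\rho_{k+1}\le\tfrac12\rho_k(\rho_k/\delta')^{1/2}\quad\text{if }\rho_k\le\delta'.\tag{3.8}$$

*For $0<\epsilon\le\delta/4$, Algorithm 1 therefore stops within $k_1+O(h+\kappa^3\log(2\kappa)+\log\log(\delta/\epsilon))$ iterations. Building $T_k$ and $\mathcal D_k$ takes $O(n^2)$ evaluations and $O(n^3\kappa^3\log(\delta/\epsilon))$ arithmetic operations and square roots.*

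*Proof* Let $\tau$ be the radius of the first inner step. Then $\xi_k\le\tau$ and $L\tau\le\mu/512$. By (3.3), the model error for $\|d\|\le\tau$ is at most $3L\tau^3\le\mu\tau^2/4$. Lemmas 3.7 and 3.4 give

$$\rho_{k+1}\le\rho_k-\mu\tau^2/32+8L\tau^3\le\rho_k-\mu\tau^2/64,$$

which is (3.7).

Now let $\rho_k\le\delta'$. Put $\bar\rho=\rho_k(\rho_k/\delta')^{1/2}$ and $\bar R=64(\rho_k/(\omega\mu))^{1/2}$. From $L\le\mu/(32\bar t)$ and the definition of $\delta'$,

$$\xi_k\le\bar R\le2^{-14}\bar t,\qquad L\bar R^3\le\omega\bar\rho/128.$$

So the model error for $\|d\|\le\bar R$ is at most $\omega\bar\rho/32$.

Write $r_j=T_k(y_j)$. We claim that Lemma 3.7 applies to each inner step as long as $\|r_j\|>\bar\rho/4$. Suppose that it has applied to the steps before step $j$. Then $\|r_i\|\le(1-\omega/32)^i\rho_k$ for $i\le j$, and the radii of steps $0,\dots,j$ sum to at most

$$(\omega\rho_k/\mu)^{1/2}\sum_{i\ge0}(1-\omega/64)^i=\bar R.$$

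The model error in the ball of step $j$ is thus at most $\omega\bar\rho/32\le\omega\|r_j\|/4=\mu t^2/4$. Moreover $x_k+y_j\in\Omega$. This is trivial for $j=0$, and for $j\ge1$ it follows from $\|S(x_k+y_j)\|\le(1-\omega/32)\rho_k+\omega\bar\rho/32\le\rho_k$. The claim follows by induction.

Since $(1-\omega/32)^{j_k}\rho_k\le\rho_k^2/\delta\le\bar\rho/4$, some $y_j\in\mathcal D_k$ has $\|y_j\|\le\bar R$ and $\|r_j\|\le\bar\rho/4$. Lemma 3.4 gives $\rho_{k+1}\le\bar\rho/4+8L\bar R^3\le\bar\rho/2$, which is (3.8).

By (3.7), the residual falls below $\delta/(256\omega)$ in $O(h+1)$ iterations and below $\delta'$ in $O(\omega^{-1}\log\omega^{-1})$ more. Then (3.8) applies. Each inner step costs $O(n^3)$ operations. □

**Remark** The $O(n)$ storage of a limited-memory method can be retained, at the price of a linear rate and more evaluations. Start the counter at $k_1$ and set $x_{k+1}=x_k+y_1$. Then (3.3) and Lemma 3.7 still give (3.7).

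Each entry of $B=\nabla^2\hat U$ can be recomputed from six values of $S$, so a product with $B$ needs $O(n^2)$ evaluations and $O(n)$ storage. Run conjugate gradients with each coordinate vector as right-hand side. A run either meets nonpositive curvature or ends within $n$ steps with an invariant subspace on which $B$ is positive definite. If all runs end in the second way, $B$ is positive definite, and one more run minimizes $\hat U$. In exact arithmetic this takes $O(n^4)$ evaluations per iteration.

## 4 Worst-case results

Let $\mathcal C(n,p,q,h)$ be the class of systems with $x_0=0$ and $\|S(0)\|\le h$ that satisfy Assumption i with $L=1/32$ and $\mu=t_0=1$. For $q<p+1$ we then have $\bar t=\delta=1$; other values are obtained by scaling. Theorem 3.5 solves this class in

$$O\big(n^{p-\ell}(1+h+\log\log(1/\epsilon))\big)\tag{4.1}$$

calls, with a constant depending only on $p$ and $q$. In this section, all constants $c$, $c_i$, $C$ are positive and depend only on $p$.

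### 4.1 Problems

The first family is a chain with hidden directions, in the spirit of Carmon, Duchi, Hinder and Sidford [19]. A lower bound of order $n$ for passing one saddle point with Hessian-vector products is given in [20]. Here each link is locked by a complex polynomial with about $n^p$ unknown coefficients. The main difficulty is to keep (B) valid on the whole level set.

**Problem 1** Let $p\ge2$ and $m=\lfloor(n-1)/3\rfloor\ge1$, and write $x=(w,z,y)\in\mathbb R^{n-2m-1}\times\mathbb C^m\times\mathbb R$. The data are:

- orthonormal vectors $a_1,\dots,a_H\in\mathbb R^{n-2m-1}$;
- homogeneous complex polynomials $P_1,\dots,P_H$ of degree $p$ with $\max_{\|z\|=1}|P_j(z)|=1$.

Put $w_j=a_j^Tw$, $w_\perp=w-\sum_jw_ja_j$, $E_j=\sum_{i<j}(w_i-4)^2$ and $R=20\sqrt H$. Fix three $C^\infty$ functions on $\mathbb R$:

- $V\ge0$, with $V(s)=s^2$ for $s\le-2$, $V=2$ on $[-1,1]$, $V(s)=(s-4)^2$ for $s\ge3$, and $V'<0$ on $(-\infty,-1)\cup(1,4)$;
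- $b$, with compact support in $(-3,3)$ and $b(s)=s+3$ on $[-\frac52,\frac52]$;
- $\chi$, with values in $[0,1]$, $\chi=1$ on $(-\infty,\frac12]$ and $\chi=0$ on $[1,\infty)$.

For a small constant $\theta>0$, define

$$G=\chi(\|z\|^2/32)\sum_{j=1}^H\chi(E_j)\,b(w_j)\operatorname{Re}P_j(z),$$

$$f=\chi\Big(\frac{\|w\|^2}{18R^2}\Big)\Big[\sum_{j=1}^HV(w_j)-\theta G\Big]+(\|w\|-R)_+^{p+1}+(\|z\|-1)_+^{p+1},$$

$$g=f-\tfrac14+y^2,\qquad S=(g,0,\dots,0)^T.$$

**Problem 2** For $p\ge1$, $n\ge2$ and a unit vector $a\in\mathbb R^n$, let

$$g_a(x)=\|x\|^{p+1}-2^{p+2}\big(a^Tx-\|x\|/2\big)_+^{p+1},\qquad S=(1+g_a,0,\dots,0)^T.$$

### 4.2 Results and discussion

**Lemma 4.1** *There are $\theta,L_*,\mu_*,t_*>0$, depending only on $p$, such that Problem 1 with $x_0=0$ satisfies Assumption* i *with $q=p$, $L=L_*$, $\mu=\mu_*$ and $t_0=t_*$. The level set is bounded and $\|S(0)\|\le2H$. Moreover $\|S(x)\|\ge1$ whenever $|w_H|<1$ or $\|w\|>5R$.*

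*Proof* *Smoothness.* On the support of the $j$th term of $G$ we have $E_j\le1$, $|w_j|<3$ and $\|z\|\le6$. The first inequality forces $w_i\ge3$ for $i<j$, so the supports are disjoint. On its support, each factor has derivatives up to order $p+1$ bounded by $C$; for $P_j$ this follows from Cauchy's estimates. Hence the same holds for $G$. We take $\theta\le1$ so small that $\theta|G|\le1/4$.

For $\|w\|\le5R$, the sum $\sum_jV(w_j)$ is at most $CR^2$ and its gradient is at most $CR$. Its higher derivatives up to order $p+1$ are at most $C$, because the $a_j$ are orthonormal. The $i$th derivative of the outer cutoff is at most $CR^{-i}$. By Leibniz's rule, the first term of $f$ has its derivative of order $p+1$ bounded by $C$.

The two penalty terms have $C$-Lipschitz $p$th derivatives, by the chain rule and the bound $C\|w\|^{1-i}$ for the $i$th derivative of the norm. This proves (A).

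*Level set.* We have $g(0)=2H-\frac14$, so $f\le2H$ on $\Omega$. Also $f+\frac14$ is at least the sum of the penalties. Hence $\Omega$ is bounded, and $f\le2H$ implies $\|w\|\le2R$. The outer cutoff equals one for $\|w\|\le3R$, so it plays no role in the descent argument below.

If $\|w\|\le3R$ and $|w_H|<1$, then $g\ge2-\frac12$. If $\|w\|>3R$, then $g\ge(2R)^{p+1}-\frac12$. This proves the last assertion.

*Descent.* We claim that if $\frac18\le f\le2H$ and $t\le c$, a step of length at most $2t$ lowers $f$ by at least $c_1t^p$. In Cases 1–3 we obtain a gain $ct$ with $c$ independent of $\theta$, while $\theta G$ changes by at most $C\theta t$. We fix $\theta$ so that this change is at most half the gain.

*Case 1: $\|z\|\ge2$.* Shortening $z$ by $t$ lowers its penalty by at least $ct$.

*Case 2: some $w_i\notin[-2,5]$.* Moving $w_i$ towards zero by $t$ lowers $V(w_i)$ by at least $ct$ and does not increase $\|w\|$.

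From now on $\|z\|<2$ and all $w_i\in[-2,5]$. Then any move of length $t\le1$ in the span of the $a_i$ can be made without raising the penalty on $w$. This is clear if $\|w\|\le R-1$. Otherwise $\|w_\perp\|\ge18\sqrt H$. The move raises $\|w\|^2$ by at most $11\sqrt H\,t$, and shortening $w_\perp$ by $t$ lowers it by at least $35\sqrt H\,t$. Neither $G$ nor the terms $V(w_i)$ depend on $w_\perp$. We use this compensation without further mention.

Let $j$ be the least index with $w_j\le2$, and let $j=H+1$ if there is none.

*Case 3: $E_j\ge\frac1{16}$.* Move $(w_i)_{i<j}$ by $t\le\frac18$ straight towards $(4,\dots,4)$. On $[2,5]$ we have $(s-4)V'(s)\ge c(s-4)^2$. So along this move $\sum_iV(w_i)$ has slope at most $-c\sqrt{E_j}\le-c/8$.

*Case 4: $E_j<\frac1{16}$ and $j=H+1$.* All $w_i$ exceed $3$, so $G=0$ and $\sum_iV(w_i)<\frac1{16}$. Since $f\ge\frac18$, one of the penalties exceeds $\frac1{32}$. If it is the penalty on $z$, shorten $z$ by $t$. Otherwise $\|w_\perp\|^2\ge\frac{15}{16}\|w\|^2$, and shortening $w_\perp$ by $t$ lowers $\|w\|$ by at least $t/2$. In both cases the gain is at least $ct$.

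*Case 5: $E_j<\frac1{16}$ and $j\le H$.* Put $s=w_j\in[-2,2]$, $u=\operatorname{Re}P_j(z)$ and $e=(\|z\|-1)_+$. Under changes of $s$ and $z$ of size at most $\frac12$, only the $j$th term of $G$ is active. The relevant part of $f$ is

$$V(s)-\theta(s+3)u+e^{p+1}.$$

Put $c_2=\theta/(2^{p+2}(p+1))$ and $c_3=2^{-p}c_2/(10p\theta)$, and let $t\le2^{-p}c_2$. There are three subcases.

(5a) *$e^p\le c_2t^{p-1}$.* Choose a unit vector $v$ with $|P_j(v)|=1$. The polynomial $\zeta\mapsto P_j(z+\zeta v)-P_j(z)-t^p$ has degree $p$, a leading coefficient of modulus one, and constant term $-t^p$. So it has a root with $|\zeta|\le t$. The step $\zeta v$ raises $u$ by $t^p$ and gains at least $\theta t^p$. The penalty grows by at most

$$(p+1)(e+t)^pt\le(p+1)2^p(e^p+t^p)t\le\theta t^p/2.$$

(5b) *$e^p>c_2t^{p-1}$ and $u\le c_3t^{p-1}$.* Here $e\ge2t$. Shortening $z$ by $t$ lowers the penalty by at least $(e/2)^pt\ge2^{-p}c_2t^p$. It multiplies $u$ by $(1-t/\|z\|)^p\in[1-pt,1]$, which costs at most $5\theta p\,t\,u_+\le2^{-p-1}c_2t^p$.

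(5c) *$u>c_3t^{p-1}$.* Raising $s$ by $t$ does not raise $V(s)$ and gains at least $\theta c_3t^p$.

This proves the claim.

*Condition* (B). Let $x\in\Omega$.

- If $g<0$, raising $|y|$ by $t$ raises $g$ by at least $t^2\ge t^p$.
- If $g>0$ and $f<\frac18$, then $y^2>\frac18$. Lowering $|y|$ by $t\le\frac14$ lowers $g$ by at least $t/4$.
- If $g>0$ and $f\ge\frac18$, use the claim with $t/2$ in place of $t$.

If $g$ changes sign along any of these steps, the step passes through a root. Hence (3.1) holds. □

We use the following standard bound for spherical caps [21, Lemma 2.2]. If $a$ is uniformly distributed on the unit sphere of $\mathbb R^d$, $u$ is a unit vector and $0\le s<1$, then

$$\Pr(a^Tu\ge s)\le e^{-ds^2/2}.\tag{4.2}$$

The output of a method is counted as one of its calls.

**Theorem 4.2** *Let $p\ge2$, $0\le\ell<p$ and $p\le q<p+1$. There are $c,h_0>0$, depending only on $p$, with the following property. If $n\ge2$ and $h_0\le h\le cn/\log n$, then for every deterministic method there is a system in $\mathcal C(n,p,q,h)$, with bounded level set, on which its first $\lfloor cn^{p-\ell}h\rfloor$ calls are all at points with $\|S\|\ge1$.*

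*Proof* We first work with Problem 1, with $n$ large and $H\le c_4n/\log n$. Put

$$N=\Big\lfloor\Big(\binom{m+p-1}{p}-1\Big)\Big/\binom{m+\ell}{\ell}\Big\rfloor,\qquad\text{so that}\qquad cn^{p-\ell}\le N\le n^p.$$

Divide the first $HN$ calls into $H$ blocks of length $N$. At the start of block $j$, the data $a_i,P_i$ with $i<j$ have been fixed. We answer the calls of this block using the system $S^{(j)}$ in which, for every $i\ge j$, the term $V(w_i)$ is replaced by $2$ and the $i$th term of $G$ is deleted. This system depends only on the data already fixed.

After block $j$ we choose $P_j$ and $a_j$.

- We require that $P_j$ and its derivatives up to order $\ell$ vanish at the $z$-components of the $N$ calls of the block. These are at most $N\binom{m+\ell}{\ell}$ homogeneous linear conditions on $\binom{m+p-1}{p}$ complex coefficients. So there is a nonzero solution, which we normalize.
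- We choose a unit vector $a_j$ orthogonal to $a_1,\dots,a_{j-1}$ such that $|a_j^Tw|<1$ for all calls so far with $\|w\|\le5R$. The available space has dimension at least $n/4$, and $25R^2=10^4H$. By (4.2), a random choice fails with probability at most $2n^{p+1}\exp(-n/(8\cdot10^4H))$. This is less than one if $c_4$ is small.

Let $S$ be the final system, and consider a call in block $j$. If $\|w\|>5R$, the outer cutoff vanishes nearby, so $S=S^{(j)}$ near that point.

Otherwise $|w_i|<1$ for all $i\ge j$. Near that point $V(w_i)=2$ for $i\ge j$, and $\chi(E_i)=0$ for $i>j$. So $S-S^{(j)}$ is locally a smooth multiple of $\operatorname{Re}P_j(z)$, and its derivatives up to order $\ell$ vanish at the point.

Thus all answers are correct for $S$. Every call has $|w_H|<1$ or $\|w\|>5R$, and so $\|S\|\ge1$ there by Lemma 4.1.

It remains to rescale. Decrease $t_*$ so that $32L_*t_*\le\mu_*$ and $\delta_*:=\mu_*t_*^p\le1$. Then $S(t_*x)/\delta_*$ satisfies Assumption i with $L=1/32$, $\mu=t_0=1$ and exponent $p$, hence also with exponent $q$. Its initial residual is at most $2H/\delta_*$, and rescaling does not decrease residuals. Take $H=\lfloor\delta_*h/2\rfloor$ and $h_0=2/\delta_*$. A small $c$ ensures both that $n$ is large and that $H\le c_4n/\log n$. □

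By (4.1) and Theorem 4.2, the deterministic complexity of $\mathcal C(n,p,q,h)$ is

$$\Theta(n^{p-\ell}h)$$

in the range of that theorem, for every $\epsilon\le1/4$ with $\log\log(1/\epsilon)\le h$. Algorithm 1 attains it.

For $p=q=2$ this means $\Theta(n^2h)$ function values, or $\Theta(nh)$ calls that also return the Jacobian. On this class, therefore, no deterministic Newton, Levenberg–Marquardt, quasi-Newton or low-rank tensor method that makes $O(1)$ such calls per iteration has a dimension-free iteration bound.

Finally, the restriction $q<p+1$ cannot simply be removed.

**Theorem 4.3** *Problem 2 with $x_0=0$ has $\|S(0)\|=1$ and satisfies Assumption* i *with $q=p+1$, $t_0=1$ and constants $L,\mu$ depending only on $p$. For every randomized method that makes at most $N$ calls returning derivatives up to order $p$, there is a vector $a$ for which it finds a point with $\|S\|<1$ with probability at most $Ne^{-n/8}$.*

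*Proof* Condition (A) follows from the chain rule, as for the penalties in Lemma 4.1.

The function $g_a$ is homogeneous of degree $p+1$. On the unit sphere $|g_a|\le1$, and $g_a(\pm a)=\mp1$. Its gradient on the sphere is a positive multiple of $x$ minus a nonnegative multiple of $a$, so it can vanish only at $x=a$. There $a^T\nabla g_a(a)=-(p+1)\ne0$. By rotational symmetry about $a$ and compactness in the plane, $\|\nabla g_a(x)\|\ge c\|x\|^p$.

If $\|x\|\le t/4$, moving to $\pm ta/2$ lowers or raises $g_a$ by at least $(t/2)^{p+1}-(t/4)^{p+1}$. If $\|x\|>t/4$, following the unit-speed gradient flow down or up for length $t/8$ changes $g_a$ by at least $c(t/8)^{p+1}$. Together with the intermediate value theorem, this gives (B).

Now choose $a$ uniformly at random, and run the method on $(1+\|x\|^{p+1},0,\dots,0)^T$. By (4.2), with probability at least $1-Ne^{-n/8}$ every nonzero call satisfies $a^Tx<\|x\|/2$. At such points, and at the origin, Problem 2 returns the same answers, and $\|S\|\ge1$. Averaging over $a$ completes the proof. □

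## 5 Conclusions

The main results of this paper are:

(1) A derivative-free tensor trust-region method converges to a root under Assumption i with $q<p+1$, with an explicit bound on its cost. The Jacobian approximation condition and the matrix bounds of [7] are not needed. For analytic systems with a bounded level set, it suffices that all local minimizers of the residual in that set are roots.

(2) For $p=q=2$, with known constants and a bounded second derivative, the subproblems can be handled in time polynomial in $n$, $\kappa$ and $\log(1/\epsilon)$.

(3) The term $n^{p-\ell}h$ is optimal for deterministic methods when $2\le p\le q<p+1$ and $h_0\le h\le cn/\log n$. At $q=p+1$ the cost can be exponential in $n$.

These results concern a new algorithm in exact arithmetic. It stores a larger model than that of [7], and no numerical experiments are reported. We do not give an efficient subproblem solver for $q>2$. We also leave open the optimal coefficient of $\log\log(1/\epsilon)$, the range $h\gg n/\log n$, and the complexity of randomized methods for $q<p+1$.

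## References

1. Nesterov, Y.: Modified Gauss–Newton scheme with worst case guarantees for global performance. Optim. Methods Softw. **22**, 469–483 (2007)
2. Li, D., Fukushima, M.: A derivative-free line search and global convergence of Broyden-like method for nonlinear equations. Optim. Methods Softw. **13**, 181–201 (2000)
3. Ahookhosh, M., Fleming, R.M.T., Vuong, P.T.: Finding zeros of Hölder metrically subregular mappings via globally convergent Levenberg–Marquardt methods. arXiv:1812.00818
4. Yuan, G., Wei, Z., Lu, X.: A BFGS trust-region method for nonlinear equations. Computing **92**, 317–333 (2011)
5. Schnabel, R.B., Frank, P.D.: Tensor methods for nonlinear equations. SIAM J. Numer. Anal. **21**, 815–843 (1984)
6. Feng, D., Frank, P.D., Schnabel, R.B.: Local convergence analysis of tensor methods for nonlinear equations. Math. Program. **62**, 427–459 (1993)
7. Wang, S., Liu, S.: A tensor trust-region model for nonlinear system. J. Inequal. Appl. (2018)
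8. Yudin, N., Gasnikov, A.: Optimal Gauss–Newton methods: lower complexity bounds and matching algorithms for nonlinear systems. arXiv:2612.00355
9. Cartis, C., Gould, N.I.M., Toint, P.L.: Evaluation Complexity of Algorithms for Nonconvex Optimization. SIAM, Philadelphia (2022)
10. Gould, N.I.M., Rees, T., Scott, J.A.: Convergence and evaluation-complexity analysis of a regularized tensor-Newton method for solving nonlinear least-squares problems. Comput. Optim. Appl. **73**, 1–35 (2019)
11. Nabou, Y., Necoara, I.: Regularized higher-order Taylor approximation methods for composite nonlinear least-squares. arXiv:2503.02370
12. Conn, A.R., Scheinberg, K., Vicente, L.N.: Introduction to Derivative-Free Optimization. SIAM, Philadelphia (2009)
13. Frankowska, H.: High order inverse function theorems. Ann. Inst. H. Poincaré Anal. Non Linéaire **6** (suppl.), 283–303 (1989)
14. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. **84**, 497–540 (1996)
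15. Bierstone, E., Milman, P.D.: Semianalytic and subanalytic sets. Publ. Math. IHÉS **67**, 5–42 (1988)
16. Doikov, N., Nesterov, Y.: Local convergence of tensor methods. Math. Program. **193**, 315–336 (2022)
17. Welzel, K., Liu, Y., Hauser, R.A., Cartis, C.: Local convergence of adaptively regularized tensor methods. arXiv:2510.25643
18. Nesterov, Y., Polyak, B.T.: Cubic regularization of Newton method and its global performance. Math. Program. **108**, 177–205 (2006)
19. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. **184**, 71–120 (2020)
20. Dragomir, R.-A., Jiang, X., Sun, B., Boumal, N.: A practical randomized trust-region method to escape saddle points in high dimension. arXiv:2603.15494
21. Ball, K.: An elementary introduction to modern convex geometry. In: Flavors of Geometry, pp. 1–58. Cambridge University Press, Cambridge (1997)
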